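# Check that Loss: The Invariances a Non-Convex Optimizer Can Afford

Claude

*Autonomous unpublished manuscript*

## Abstract

KATE, a version of AdaGrad without the square root, is unaffected by a rescaling of the coordinates. Its convergence bound, however, blows up when a coordinate of the initial gradient is small. We ask for which groups of linear changes of variables *some* method finds stationary points of smooth non-convex functions at a rate independent of the change of variables. We give the answer for every group that contains the positive scalars. Without loss values, the group can have only one free scale. In particular, no gradient-only scale-invariant method has the worst-case guarantee of SGD, even in dimension two. With loss values, the admissible groups are exactly those that rescale, rotate and permute a fixed family of blocks. For these groups we give an exactly invariant method that uses noisy values and gradients and has complexity $\tilde O(\varepsilon^{-4})$, polynomial in the number of blocks. For every other group, including the group of all invertible matrices, even exact derivatives of all orders give no rate.

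## 1 Introduction

We study the search for an approximate stationary point of
$$\min_{w\in\mathbb R^d} f(w),\tag{1}$$
where $f$ is smooth and possibly non-convex. The coordinates in which (1) is posed are often arbitrary. In a generalized linear model (GLM) $f(w)=\frac1n\sum_i\varphi_i(x_i^\top w)$, changing the units of the features replaces $f$ by $f^V(w):=f(Vw)$ for a positive diagonal matrix $V$. Choudhury et al. (2024) designed KATE to be insensitive to this change:
$$w_{t+1}[j]=w_t[j]-\frac{\beta\, m_t[j]}{\sum_{s\le t}g_s^2[j]}\,g_t[j].\tag{2}$$
Here $g_t$ is a stochastic gradient and $m_t$ is an increasing sequence that can be chosen scale-invariant. They also prove an $O(\log T/\sqrt T)$ bound on $\min_t(\mathbb E\|\nabla f(w_t)\|)^2$.

The constant in that bound contains $\sum_j 1/g_0^2[j]$. It is therefore unbounded over the usual class of smooth problems, over which SGD and AdaGrad have uniform guarantees. This leaves two questions. Can a scale-invariant method have a uniform guarantee? If so, how far can the invariance be extended towards the affine invariance of Newton's method? We answer both by a classification, summarized in Table 1.

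### 1.1 Related Work

**Invariant methods.** Ross et al. (2013), Orabona et al. (2015), Kotłowski (2017) and Kempka et al. (2019) give scale-invariant online learners for convex losses of linear predictions. These learners read the feature vectors. SANIA (Abdukhakimov et al., 2023) obtains scale invariance by combining root-free preconditioners with Polyak steps. Veprikov et al. (2025) and Kim (2026) study which update rules are invariant. Affine-invariant complexity bounds are known for convex problems in which the Hessian or the feasible set supplies a norm (Nesterov and Nemirovskii, 1994; d'Aspremont et al., 2018). Kunstner et al. (2023) use loss values to search a given range of diagonal preconditioners for strongly convex problems.

**Lower bounds.** Carmon and Hinder (2024) and Attia and Koren (2024) study the cost of unknown scalar parameters. Chen et al. (2026) show that regret uniform over feature scales and comparators is impossible in online linear regression when $d>1$. Their setting is a sequence of adversarial examples, while we can query one fixed objective anywhere.

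The closest work in technique is that of Chewi et al. (2023). In dimension one, they show that loss values reduce the randomized complexity of finding a stationary point from $\Theta(1/\varepsilon)$ to $\Theta(\log(1/\varepsilon))$. We borrow their device of hiding a rise of the function at a random location. We are not aware of an earlier classification of the invariances that are compatible with a non-convex rate.

**Table 1.** Queries needed for an $\varepsilon$-stationary point, uniformly over an unknown $V\in G$. The bounds involving $K$ hold for fixed $d\ge2$ and fixed small $\varepsilon$, when the singular values of $V$ lie in $[1,K]$. The $\log^2K$ bound uses Lipschitz Hessians.

| Group $G$ | Without loss values | With loss values |
|---|---|---|
| Conformal (one scale) | $\tilde O(\varepsilon^{-4})$ | $\tilde O(\varepsilon^{-4})$ |
| Other block-scaling groups ($k$ blocks) | No finite bound; $\Theta(K)$ for diagonal $V$ | $\tilde O(k^4\varepsilon^{-4})$ |
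| All remaining groups | No finite bound | No finite bound; $\Omega(\log K)$ and $O(\log^2K)$ for $GL_d$ |

### 1.2 Main Contribution

- **A classification.** For each type of oracle, we determine exactly which groups containing the positive scalars admit a uniform rate (Theorem 3.3). The groups need not be closed or connected.
- **Scale invariance needs loss values.** Without them there is no uniform guarantee for the output. Even the best iterate can require exponentially many steps in $d$ (Theorem 3.6). The hard problems are GLMs.
- **Noisy loss values suffice.** Our method AUDIT is exactly invariant under block rescaling. It has the same exponent of $\varepsilon$ as KATE, with no dependence on the initial gradient (Theorem 3.5).
- **The invariance of KATE is maximal.** Adding any non-monomial matrix to the diagonal group destroys every uniform rate, for methods of every order (Corollary 3.4 and Theorem 3.7).

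### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, and $GL_d$ for the group of invertible real $d\times d$ matrices. Norms are Euclidean or operator norms. Given an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_k$, the projection of $g$ onto $E_j$ is $g[j]$. The notation $\tilde O$ hides logarithms of the problem parameters, and never a dependence on $V$.

## 2 Motivation and Algorithm Design

**Invariance.** A *method* is a randomized adaptive procedure that queries an oracle at points $w_1,\dots,w_T$ and outputs $\hat w=w_{T+1}$. Its computation and memory are unrestricted. It is run on $f^V$ and knows a group $G\subseteq GL_d$ containing $V$, but not $V$ itself. We measure its error in the coordinates in which the problem is well scaled:
$$\|\nabla f(Vw)\|=\|V^{-\top}\nabla f^V(w)\|.$$
For diagonal $V$, this is the gradient norm that Choudhury et al. show to be invariant along the iterates of KATE.

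A method is *$G$-invariant* if, for all $f$ and all $V\in G$, the sequence $(Vw_t)$ produced on $f^V$ has the same law as the sequence $(w_t)$ produced on $f$.

**Definition 2.1.** A group $G\subseteq GL_d$ is *block-scaling* if there are an inner product and an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_k$ with the following property. Each $V\in G$ maps each $E_j$ onto some $E_{\pi(j)}$, and its restriction to $E_j$ is a positive multiple $v_j$ of an isometry. The group is *conformal* if one can take $k=1$.

Positive diagonal matrices form a block-scaling group with $k=d$. Layer-wise rescalings of a neural network form one with a block for each layer.

**Design of AUDIT.** Fix the blocks and the inner product. We move one block at a time, by
$$w\;\mapsto\; w-\alpha\,\frac{g[j]}{\|g[j]\|^2}.\tag{3}$$
This is the block form of the first step of (2) with $m_0=1$. The step is long when the gradient is small, so it can increase the loss. By the next lemma, a failed step certifies that its block was already nearly stationary.

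**Lemma 2.2.** *Let $\nabla f$ be $L$-Lipschitz, $\theta>0$ and $\alpha=\theta^2/(2L)$. If $\|g[j]-\nabla f(w)[j]\|\le\theta/4$ and $\|g[j]\|\ge\theta$, then step (3) decreases $f$ by at least $\alpha/2$.*

Testing every step with noisy loss values would cost order $\varepsilon^{-6}$ samples. AUDIT instead takes so many unchecked steps that one of them must fail, and then locates a failure by bisection. For each block it keeps a *floor* $a[j]$, below which gradients are certified small. It also keeps a *ceiling* $b[j]$, above which it does not yet take steps. The ceilings are what bound the number of failures.

With $L,\Delta,\gamma$ as in Assumption 3.1 below, set
$$\theta=\frac{\varepsilon}{3\sqrt k},\qquad \alpha=\frac{\theta^2}{2L},\qquad n=\Big\lceil\frac{4\Delta}{\alpha}\Big\rceil+1,\qquad J=\Big\lceil\log_2\Big(1+\frac\gamma\theta\Big)\Big\rceil.\tag{4}$$
Losses and gradient blocks are estimated by the robust mean of Lemma A.1, with the sample sizes given in Appendix B.2.

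**Algorithm 1 (AUDIT).** Start with $a=b=0\in\mathbb R^k$ and an empty list. Repeat the following *run*.

1. Set $w_0=0$. For $t=0,\dots,n-1$:
   - Compute a gradient estimate $g_t$ at $w_t$ and put $r_t[j]=\|g_t[j]\|$. Call $j$ *eligible* if $a[j]<r_t[j]\le b[j]$.
   - If some block is eligible, choose an eligible $j_t$ uniformly at random and obtain $w_{t+1}$ by (3).
   - Otherwise the run *stalls*. Add $(w_t,r_t)$ to the list. For each $j$ with $r_t[j]>b[j]$, set $b[j]\leftarrow2r_t[j]$ and then $a[j]\leftarrow\max\{a[j],2^{-J}b[j]\}$. If a listed pair $(w,r)$ has $r\le a$ coordinate-wise, **return** $w$. If not, begin a new run.
2. If the run did not stall, *audit* it. Let $\phi(t)$ be the loss estimate at $w_t$ plus $t\alpha/4$, computed at most once and only when needed. Start from $(p,q)=(0,n)$. While $q>p+1$, put $c=\lfloor(p+q)/2\rfloor$, and set $q\leftarrow c$ if $\phi(c)\ge\phi(p)$ and $p\leftarrow c$ otherwise. Finally, set $a[j_p]\leftarrow2r_p[j_p]$.

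**Proposition 2.3 (Invariance).** *AUDIT is invariant under every block-scaling group with the given blocks and inner product.*

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla f\|\le\gamma$ everywhere. We write $\mathcal F$ for this class when $L=\Delta=\gamma=1$.

**Assumption 3.2.** A stochastic query to $f$ at $x$ returns a fresh sample $g$, from a law depending only on $x$, with
$$\mathbb Eg=\nabla f(x),\qquad\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2.$$
An oracle *with values* also returns a fresh sample $y$ with mean $f(x)$ and variance at most $\sigma_0^2$. A query to $f^V$ at $w$ returns $V^\top g$, and $y$ if available, drawn at $x=Vw$.

These assumptions imply the smoothness, variance and gradient bounds used in the analysis of KATE. Our lower bounds allow stronger oracles. The *derivative oracle* returns exactly all existing derivatives of $f^V$ of order at least one. The *full oracle* also returns the exact value.

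We call $G$ **affordable** for an oracle if, for every $\varepsilon>0$, some method with a finite query budget satisfies
$$\mathbb E\|\nabla f(V\hat w)\|\le\varepsilon\qquad\text{for all }f\in\mathcal F,\ V\in G.$$
For stochastic oracles we require this for all noise laws with $\sigma,\sigma_0\le1$. A $G$-invariant method with any worst-case rate on $\mathcal F$ makes $G$ affordable. Affordability itself does not require the iterates to be invariant.

### 3.2 Main Results

**Theorem 3.3 (Classification).** *Let $G$ be any subgroup of $GL_d$ that contains the positive multiples of the identity.*

1. *For the stochastic gradient oracle, and also for the derivative oracle, $G$ is affordable if and only if it is conformal.*
2. *For the stochastic oracle with values, and also for the full oracle, $G$ is affordable if and only if it is block-scaling.*

*In each affordable case, a $G$-invariant method using the corresponding stochastic oracle needs $\tilde O(\varepsilon^{-4})$ queries, with constants depending only on $G$.*

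Thus higher derivatives and the removal of noise never enlarge the set of affordable groups, while noisy loss values do.

**Corollary 3.4 (Maximality).** *Consider either oracle with values.*

1. *A group containing all positive diagonal matrices is affordable if and only if all its elements are monomial, that is, products of a diagonal matrix and a permutation matrix.*
2. *A group containing the positive scalars and a unipotent matrix other than $I$ is not affordable.*

The second part covers $GL_d$ for $d\ge2$ and the Kronecker transformations $W\mapsto AWB$ of a weight matrix. It also covers the group that rescales features and shifts them by multiples of an intercept feature.

The classification rests on the next three theorems.

**With loss values.** Here norms refer to the inner product of Definition 2.1.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, with values. Let $V$ belong to a block-scaling group with $k$ blocks, and let $\varepsilon^2\le L\Delta$ and $\delta\in(0,1)$. AUDIT makes*
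$$\tilde O\left(\frac{k^3L\Delta}{\varepsilon^2}+\frac{k^4\,(L\Delta\sigma^2+L^2\sigma_0^2)}{\varepsilon^4}\right)$$
*queries and returns $\hat w$ with $\|\nabla f(V\hat w)\|\le\varepsilon$ with probability at least $1-\delta$. If $k=1$, an invariant method attains the same bound, with $\sigma_0=0$, without using values.*

**Without loss values.**

**Theorem 3.6.** *Let $d$ be even and $K\ge8$. There is a distribution over pairs $(f,V)$, where $f\in\mathcal F$ is a $C^\infty$ GLM and $V$ is diagonal with entries in $\{1,K\}$, such that every method making $T$ queries to the derivative oracle satisfies*
$$\Pr\Big[\|\nabla f(V\hat w)\|<\tfrac1{36}\Big]\le\min\Big\{\frac12,\,e^{-d/16}\Big\}+\frac{Td}K,$$
$$\Pr\Big[\min_{t\le T+1}\|\nabla f(Vw_t)\|<\tfrac1{36}\Big]\le(T+1)e^{-d/16}+\frac{Td}K.$$
*Moreover, every coordinate of $\nabla f(0)$ has magnitude at least $1/(18K\sqrt d)$.*

**Discussion on Theorem 3.6.** Take an even $d=\Theta(\log T)$ with $(T+1)e^{-d/16}\le\frac14$, and take $K=4Td$. Every scale-invariant gradient method then has a noiseless instance $f\in\mathcal F$ on which
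$$\min_{t\le T}\mathbb E\|\nabla f(w_t)\|\ge\frac1{72},\qquad \max_j\frac1{|g_0[j]|}=O(T\log^{3/2}T).$$
No such method can therefore satisfy a bound of the form $\mathrm{poly}(d,\log\max_j|g_0[j]|^{-1})\,T^{-c}$ with $c>0$. The inverse initial gradients in the guarantee of KATE cannot be removed, or moved inside a logarithm, by a better analysis or a different update.

**Beyond block scalings.**

**Theorem 3.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose $G$ contains the positive scalars and is not block-scaling. For all $T\ge1$ and $\delta\in(0,1)$, there is a distribution over $(f,V)\in\mathcal F\times G$ such that every method making $T$ queries to the full oracle satisfies*
$$\Pr\Big[\min_{t\le T+1}\|\nabla f(Vw_t)\|\le\varepsilon_0\Big]\le\delta.$$
*The functions are $C^\infty$ and have $1$-Lipschitz Hessians. Their derivatives of each order $p\ge1$ are bounded by a constant depending only on $p$.*

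*If $G$ contains the shear $I+e_2e_1^\top$ and $\delta=\frac12$, the singular values of $V$ can be taken in $[1,2^{O(T)}]$.*

**A bounded range of scales.** Suppose the singular values of $V$ are known to lie in $[1,K]$. The two lower bounds then become $\Omega(K)$ and $\Omega(\log K)$. The first is sharp, and the second is sharp up to a square.

**Proposition 3.8.** *Let $f\in\mathcal F$, $K\ge2$ and $\varepsilon,\delta\in(0,\frac12]$. Let the singular values of $V$ lie in $[1,K]$. A point with $\|\nabla f(V\hat w)\|\le\varepsilon$ can be found:*

1. *with probability $1-\delta$ from $O\big(Kd^2\varepsilon^{-2}\log\frac d{\varepsilon\delta}\big)$ exact gradients, if $V$ is positive diagonal;*
2. *from $O\big(d\varepsilon^{-2}\sqrt{\log(dK)}+d^2\log^2(dK)\big)$ exact values, gradients and Hessians, if $\nabla^2f$ is $1$-Lipschitz.*

For fixed $d\ge2$, fixed $\varepsilon<1/36$ and success probability $3/4$, unknown units thus cost $\Theta(K)$ gradient queries. This is the square root of the worst condition number of $V^\top V$.

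**Scope.** These are worst-case results for black-box methods. They do not restrict methods that exploit convexity or a known model. Unlike KATE, AUDIT needs upper bounds on the constants of the well-scaled problem, although it needs no information on $V$. We do not claim that its power of $k$ is optimal, and we report no experiments.

**Proof technique.** A rise of unit width in $f$ can be arbitrarily thin in $f^V$. A gradient method crosses it without noticing, which gives Theorem 3.6. A loss value detects the crossing, but reveals only on which side the query lies. For Theorem 3.7 we surround the origin by such a rise, along a thin ellipsoid whose long direction is hidden. The algebraic part of the proof, Lemma A.5, shows that every group that is not block-scaling can hide this direction.

# Supplementary Material

## A Technical Lemmas

The first estimator is due to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

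**Lemma A.1 (Robust mean).** *Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le s^2$. From $O((1+s^2/\eta^2)\log(2/\delta))$ independent copies, one can estimate $\mathbb EX$ within $\eta$ with probability $1-\delta$. For fixed sample sizes, the estimator commutes with positive multiples of linear isometries.*

*Proof.* Form $M=\lceil8\log(2/\delta)\rceil$ batch means, each from $1+\lceil36s^2/\eta^2\rceil$ samples. By Chebyshev's inequality, each is within $\eta/3$ of $\mathbb EX$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate with probability at least $1-\delta$.

Return the batch mean that is the center of the smallest ball containing more than half of the batch means, breaking ties by index. On the event above, this ball has radius at most $2\eta/3$ and contains an accurate batch mean. So its center is within $\eta$ of $\mathbb EX$. The selection only compares distances, which gives the last claim. ∎

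**Lemma A.2 (Smooth step).** *There is $S\in C^\infty(\mathbb R)$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $0\le S'\le2$ and $|S''|\le8$.*

*Proof.* Compress $3t^2-2t^3$ from $[0,1]$ to $[0.05,0.95]$, extend it by constants, and mollify at radius $0.05$. ∎

The next lemma is Burnside's classical trace argument; compare Conze and Guivarc'h (1974).

**Lemma A.3.** *Let a group $\Gamma$ of linear maps act irreducibly on a finite-dimensional real space $U$. If all eigenvalues of its elements have modulus one, then $\Gamma$ is bounded.*

*Proof.* Let $\mathcal A$ be the span of $\Gamma$, and let $\mathcal N=\{X\in\mathcal A:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathcal A\}$. This is a two-sided ideal. Its elements satisfy $\operatorname{tr}X^p=0$ for all $p\ge1$, so they are nilpotent. By Engel's theorem they have a nonzero common kernel. That kernel is $\Gamma$-invariant, so it equals $U$, and $\mathcal N=0$.

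Choose a basis $Y_i\in\Gamma$ of $\mathcal A$. The functionals $X\mapsto\operatorname{tr}(XY_i)$ are then coordinates on $\mathcal A$, and they are bounded by $\dim U$ on $\Gamma$. ∎

**Definition A.4.** Let $G$ be a group of invertible linear maps of a Euclidean space $E$. For $\ell\in E\setminus\{0\}$ and $B>0$, put
$$C(V)=\{w\in E:\ \langle\ell,w\rangle=1,\ \ \|V^{-\top}\ell\|\,\|Vw\|\le B\}.$$
We call $G$ *elusive* if, for all $B>0$ and all integers $N\ge1$, there are $\ell\neq0$ and a finite list $V_1,\dots,V_M\in G$ such that no point lies in more than $M/N$ of the sets $C(V_i)$.

We use three properties of this definition.

- The set $C(V)$ is unchanged when $V$ is multiplied by a nonzero scalar.
- Elusiveness does not depend on the inner product, since norms are equivalent and $B$ is arbitrary.
- If a subgroup of $G$ is elusive, so is $G$. The same holds if the action of $G$ on a quotient $E/U$ by an invariant subspace is elusive. Indeed, identify $E/U$ with $U^\perp$ and keep $\ell$. Then $\|V^{-\top}\ell\|$ is unchanged, and $\|Vw\|$ is at least its quotient norm. So $C(V)$ projects into the corresponding set of the quotient.

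We also use the fact that a bounded group of matrices preserves an inner product, obtained by averaging over its compact closure.

**Lemma A.5 (Dichotomy).** *A subgroup $G$ of $GL_d$ that is not elusive is block-scaling.*

*Proof.* Let $G_0$ be the intersection of $G$ with the identity component of its Zariski closure. It is a normal subgroup of finite index. It is dense in that component, which is an irreducible variety (Humphreys, 1975, §7.3). Hence $G_0$ is not a finite union of proper relatively Zariski-closed subsets. The action of $G_0$ on any quotient of $\mathbb R^d$ is not elusive.

For $g\in G_0$, let $E_\lambda(g)$ be the real spectral subspace of $g$ for the eigenvalues of modulus $\lambda$.

*Step 1: every $E_\lambda(g)$ is $G_0$-invariant.* First let $W$ be the spectral subspace for the smallest modulus $\lambda$, and suppose it is not invariant. Then $W_0=\bigcap_{h\in G_0}hW$ is invariant and strictly smaller than $W$. Passing to the quotient by $W_0$, we may assume that $W_0=0$ and $W\ne0$. We show that this action is elusive, using limits of normalized matrices in the manner of Furstenberg (1963).

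Fix $B$ and $N$, and put $M=dN$. For each nonzero subspace $U$, the set $\{h\in G_0:U\subseteq hW\}$ is closed and proper. We can therefore choose $h_1,\dots,h_M$ successively so that $h_iW$ contains no nonzero intersection of earlier translates. Each additional translate lowers the dimension of a nonzero intersection. So any $d$ of the subspaces $h_iW$ intersect only in $0$.

Let $P\ne0$ be the limit of $g^{-t}/\|g^{-t}\|$ along a subsequence $t\to\infty$. We have $\|g^{-t}\|\ge\lambda^{-t}$, whereas $g^{-t}$ is $o(\lambda^{-t})$ on the other spectral subspaces. Thus the image of $P$ lies in $W$. Choose $\ell$ with $(h_iP)^\top\ell\ne0$ for all $i$. Put $V_i=g^th_i^{-1}$ and $A_i=V_i^{-1}/\|g^{-t}\|$, so that $A_i\to h_iP$.

Every point of $C(V_i)$ has the form $A_iy$ with $\|y\|\le B/\|A_i^\top\ell\|$. These sets therefore stay bounded along the subsequence, and their limit points lie in $h_iW\cap\{\langle\ell,\cdot\rangle=1\}$. By compactness, no $d$ of them have a common point when $t$ is large. The action is elusive, a contradiction.

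So $W$ is invariant. Repeating the argument on $\mathbb R^d/W$, and continuing, shows that each $\bigoplus_{\mu\le\lambda}E_\mu(g)$ is invariant. Applying this to $g^{-1}$ shows that each $\bigoplus_{\mu\ge\lambda}E_\mu(g)$ is invariant. The intersection of these two subspaces is $E_\lambda(g)$.

*Step 2: the blocks.* Write $\mathbb R^d$ as a direct sum of $G_0$-invariant subspaces, none of which splits further into invariant summands. By Step 1, the eigenvalues of $g\in G_0$ on such a summand $F$ have a single modulus. It equals $\chi(g)=|\det(g|_F)|^{1/\dim F}$, so $\chi$ is a homomorphism.

Merge the summands that have the same $\chi$. The resulting blocks are the nonzero spaces
$$E_\chi=\bigcap_{g\in G_0}E_{\chi(g)}(g).$$
Since $G_0$ is normal and $VE_\lambda(g)=E_\lambda(VgV^{-1})$, every $V\in G$ permutes these blocks.

*Step 3: the group $\{\chi(g)^{-1}g|_{E_\chi}:g\in G_0\}$ is bounded.* This group is not elusive, because $E_\chi$ is isomorphic to a quotient of $\mathbb R^d$. It therefore suffices to prove the following claim by induction on $\dim F$: a non-elusive group $\Gamma$ acting on $F$, with all eigenvalues of modulus one, is bounded.

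Take a minimal nonzero invariant subspace $U$. The action on $U$ is bounded by Lemma A.3, and the action on $F/U$ is bounded by induction. In coordinates $(a,b)\in U^\perp\oplus U$, the elements of $\Gamma$ have the form
$$V(a,b)=\big(Ra,\;Q(b-\Theta a)\big),$$
where $R^{\pm1}$ and $Q^{\pm1}$ are bounded by a constant $c$.

Suppose $\Gamma$ is unbounded. Choose $V_t\in\Gamma$ with $\|\Theta_t\|\to\infty$ and $\Theta_t/\|\Theta_t\|\to\Theta_\infty\ne0$. Choose $e\in U$ with $\ell:=(\Theta_\infty^\top e,0)\ne0$. Then $\|V_t^{-\top}\ell\|\ge\|\ell\|/c$. Hence every $(a,b)\in C(V_t)$ satisfies
$$\langle e,\Theta_\infty a\rangle=1,\qquad \max\{\|a\|,\ \|b-\Theta_ta\|\}\le c^2B/\|\ell\|.$$
It follows that $\langle e,b\rangle=\|\Theta_t\|(1+o(1))$, uniformly on $C(V_t)$. Along a sufficiently sparse subsequence, the sets $C(V_t)$ are pairwise disjoint. Any $N$ of them show that $\Gamma$ is elusive, a contradiction.

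*Step 4: the inner product.* Choose one block in each $G$-orbit of blocks. Restrict its stabilizer in $G$ to the block, and rescale each restriction to have determinant $\pm1$. The result is a finite union of cosets of the bounded group from Step 3. It is therefore bounded and preserves an inner product.

Transport this inner product to each other block of the orbit by one chosen element of $G$, and declare distinct blocks orthogonal. Every element of $G$ now maps blocks to blocks by positive multiples of isometries. ∎

## B Proof of Main Results

### B.1 Proof of Lemma 2.2 and Proposition 2.3

By smoothness, step (3) changes $f$ by at most
$$-\alpha+\frac{\alpha\theta}{4\|g[j]\|}+\frac{L\alpha^2}{2\|g[j]\|^2}\le-\alpha+\frac\alpha4+\frac\alpha4.$$
This proves the lemma.

For the proposition, let $V$ have block permutation $\pi$ and factors $v_j$. For $g^V=V^\top g$ we have
$$\|g^V[j]\|=v_j\|g[\pi(j)]\|,\qquad V\frac{g^V[j]}{\|g^V[j]\|^2}=\frac{g[\pi(j)]}{\|g[\pi(j)]\|^2}.$$
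By Lemma A.1, the block estimates transform in the same way as the samples.

Couple the executions on $f^V$ and $f$ by using the same samples and matching block $j$ with block $\pi(j)$. By induction, the iterates correspond under $V$ and the loss estimates agree. The quantities $r[j],a[j],b[j]$ on $f^V$ are $v_j$ times their counterparts on $f$. Hence every comparison has the same outcome in both executions. ∎

### B.2 Proof of Theorem 3.5

By Proposition 2.3 we may take $V=I$.

*Number of runs.* This part holds for every realization of the noise. Floors and ceilings never decrease, and $a[j]\ge2^{-J}b[j]$ at all times. An audit that changes $a[j]$ requires $a[j]<b[j]$, and it at least doubles $a[j]$. Ceilings change only at stalls, and the first run stalls. So at most $kJ$ audits occur between consecutive stalls.

Consider a stall at which the algorithm does not return, and let $a,b$ be the updated floors and ceilings. Each listed pair $(w,r)$ has a block $j$ with $r[j]>a[j]$. When that pair was listed, $r[j]$ exceeded the floor, yet $j$ was not eligible. So $r[j]$ exceeded the ceiling, which was then raised to
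$$2r[j]\in\big(2^{1-J}b[j],\,b[j]\big].$$
Successive positive ceilings of a block grow by a factor greater than two. Each block can therefore account for at most $J$ listed pairs, and the list has at most $kJ$ entries. Consequently there are at most $kJ+1$ stalls and at most $(kJ+1)^2$ runs.

*Number of queries.* A run estimates at most $kn$ gradient blocks. It also estimates $O(\log n)$ losses, and never more than $n$. Apply Lemma A.1 with accuracy $\theta/4$ for blocks and $\alpha/16$ for losses, and with failure probability
$$\delta'=\frac{\delta}{(kJ+1)^2(k+1)n}.$$
All blocks at one point use the same samples. With probability at least $1-\delta$, all estimates are accurate. The number of queries is
$$O\Big(k^2J^2\Big[n\Big(1+\frac{\sigma^2}{\theta^2}\Big)+\Big(1+\frac{\sigma_0^2}{\alpha^2}\Big)\log n\Big]\log\frac2{\delta'}\Big),$$
which by (4) is the stated bound.

*Correctness.* Assume that all estimates are accurate. We show that $a[j]\le2\theta$ throughout. Since $r_t[j]\le\gamma+\theta/4\le2^J\theta$, a stall preserves this bound.

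An audit never evaluates $\phi(n)$, so for the analysis define it using the exact loss. Then
$$\phi(n)\ge f(0)-\Delta+n\alpha/4\ge f(0)+\alpha/4\ge\phi(0).$$
The bisection preserves the inequality $\phi(q)\ge\phi(p)$. At its end,
$$f(w_{p+1})-f(w_p)\ge-\frac\alpha4-\frac\alpha8>-\frac\alpha2.$$
Lemma 2.2 now gives $r_p[j_p]<\theta$, so an audit also preserves the bound.

The returned pair has $r\le a$. Hence $\|\nabla f(\hat w)[j]\|\le2\theta+\theta/4$ for every $j$, and $\|\nabla f(\hat w)\|\le3\theta\sqrt k=\varepsilon$.

*One block, no values.* Take $n$ steps (3), stopping early at a zero estimate, and return the first iterate with the smallest estimated gradient norm. This method is invariant because $V$ multiplies all these norms by the same factor.

Take $V=I$ and assume the estimates are accurate. If all their norms were at least $\theta$, Lemma 2.2 would give a total decrease of at least $n\alpha/2>\Delta$. So the returned point has gradient norm at most $5\theta/4\le\varepsilon$. ∎

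### B.3 Proof of Theorem 3.6

Put $m=d/2$, index the coordinates by $(i,c)\in[m]\times\{1,2\}$, and write $z=\sqrt m\,w$. Define the staircase
$$\psi(t)=\lfloor t\rfloor+S\big(K(t-\lfloor t\rfloor)\big).$$
It is smooth and is locally constant outside $\mathbb Z+[0,1/K]$. It satisfies $\psi(t)\ge t-1$, $0\le\psi'\le2K$ and $|\psi''|\le8K^2$.

Draw $b\in\{1,2\}^m$ and $\xi\in[\frac14,\frac34]$ independently and uniformly. Set
$$F_0(w)=\frac1{9m}\sum_{i=1}^m\log\big(e^{-z_{i,1}}+e^{-z_{i,2}}\big),\qquad F(w)=F_0(w)+\frac1{9m}\sum_{i=1}^m\psi(z_{i,b_i}+\xi).$$
Let $V$ have entry $K$ at the coordinates $(i,b_i)$ and entry $1$ elsewhere. Put $f=F\circ V^{-1}$, so that $f^V=F$. The identity $\log(e^{-s}+e^{-t})=-s+\log(1+e^{s-t})$ shows that $f$ is a GLM.

*Membership in $\mathcal F$.* Let $p_{i,c}=e^{-z_{i,c}}/(e^{-z_{i,1}}+e^{-z_{i,2}})$. At $x=Vw$,
$$\partial_{i,3-b_i}f=-\frac{p_{i,3-b_i}}{9\sqrt m},\qquad \partial_{i,b_i}f=\frac{\psi'(z_{i,b_i}+\xi)-p_{i,b_i}}{9K\sqrt m}.\tag{5}$$
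Thus $\|\nabla f\|\le\sqrt5/9$. The Hessian is block diagonal, with blocks of norm at most $(\frac12+8)/9<1$.

The contribution of each pair to $9mF$ is at least $-z_{i,b_i}+(z_{i,b_i}+\xi-1)\ge-1$. At the origin it equals $1+\log2$. So $f(0)-\inf f<1$, and $f\in\mathcal F$. Since $\psi'(\xi)=0$, equation (5) also gives the claim about $\nabla f(0)$.

*The staircase is not seen.* Fix the random seed of the method and run it on $F_0$. The resulting points $w_1,\dots,w_{T+1}$ do not depend on $(b,\xi)$. For each query and each $i$, the number $z_{i,b_i}+\xi$ lies in $\mathbb Z+[0,1/K]$ with probability at most $2/K$. Outside an event of probability $Td/K$, the function $F-F_0$ is therefore constant near every query. In that case the method produces the same points on $F$.

*These points are rarely stationary.* Fix $w$. The events $\{p_{i,3-b_i}\ge\frac12\}$ are independent over $i$, and each has probability at least $\frac12$. By symmetry of the binomial distribution and by Hoeffding's inequality, fewer than $m/4$ of them occur with probability at most $\min\{\frac12,e^{-m/8}\}$. If at least $m/4$ occur, (5) gives $\|\nabla f(Vw)\|\ge1/36$.

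Applying this to $w_{T+1}$ proves the first inequality. A union bound over the $T+1$ points proves the second. ∎

### B.4 Proof of Theorem 3.7

Let $m$ be an integer to be chosen, and put $N=2^m$, $D=2\cdot4^m$ and $B=2ND$. By Lemma A.5, $G$ is elusive. Take $\ell$ and a list as in Definition A.4. Rescale each member $V$ of the list so that $u=V^{-\top}\ell$ is a unit vector. The rescaled matrices belong to $G$, and $\langle u,Vw\rangle=\langle\ell,w\rangle$.

Draw independently and uniformly a member $V$ of the list, a radius $\rho\in\{D,3D,\dots,(2N-1)D\}$, and bits $\omega\in\{0,1\}^m$.

*A one-dimensional profile.* We hide a point behind nested intervals, following Nemirovski and Yudin (1983) and Kornowski and Shamir (2021). For $0\le i\le m$, let
$$c_i=\sum_{j>i}\omega_j4^j,\qquad I_i=\{a:|a-c_i|\le16\cdot4^i\}.$$
With $\zeta(t)=S(2-|t|)$, define
$$h(a)=\sum_{i=1}^m\omega_i4^i\,\zeta\Big(\frac{a-c_i}{8\cdot4^i}\Big).$$
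The $i$-th summand vanishes outside $I_i$ and is constant where $|a-c_i|\le8\cdot4^i$. On $I_{i-1}$ we have $|a-c_i|\le5\cdot4^i$. So the intervals are nested, and at each point at most one summand fails to be locally constant. Therefore
$$0\le h\le D,\qquad |h'|\le\tfrac14,\qquad |h^{(p)}|\le\|\zeta^{(p)}\|_\infty\ \ (p\ge1),\qquad h=c_0\text{ on }I_0.$$

*The objective.* Let $s(x)=S\big((\|x\|-\rho)/D\big)$, and set
$$z(x)=\langle u,x\rangle-2-s(x)\,h(\langle u,x\rangle),\qquad f(x)=\frac{\sqrt{1+z(x)^2}}{C_0}.$$
The function $s$ varies only where $\|x\|\ge D$, so its $p$-th derivative is $O_p(D^{-p})$. Together with the bounds on $h$, this bounds every derivative of $z$ of order $p\ge1$ by a constant depending only on $p$. The same follows for $\sqrt{1+z^2}$. Also, $f(0)-\inf f\le(\sqrt5-1)/C_0$.

Choose the absolute constant $C_0$ so that $f\in\mathcal F$ and $\nabla^2f$ is $1$-Lipschitz. Put $\varepsilon_0=1/(2C_0)$.

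*Exceptional points.* Write $a=\langle\ell,w\rangle$. Call $w$ *exceptional* if at least one of the following holds:

1. $\rho\le\|Vw\|\le\rho+D$;
2. $\|Vw\|<\rho$ and $|a|>1$;
3. $|a-c_0-2|\le1$.

For a fixed $w$, each event has probability at most $1/N$. For the first, the $N$ possible intervals $[\rho,\rho+D]$ are disjoint. The second implies $w/a\in C(V)$. For the third, $c_0$ is uniform on $N$ distinct multiples of $4$.

Near a point $w$ that is not exceptional,
$$z(Vw)=\begin{cases}a-2,&\|Vw\|<\rho,\\ a-2-h(a),&\|Vw\|>\rho+D.\end{cases}\tag{6}$$
In the first case $|z|\ge1$ at $w$, because $|a|\le1$. In the second case, $a-2-h(a)$ is increasing and equals $a-2-c_0$ on $I_0$, so again $|z|\ge1$. In both cases $\|\nabla z\|\ge\frac34$. Hence
$$\|\nabla f(Vw)\|\ge\frac{3}{4\sqrt2\,C_0}>\varepsilon_0.$$
It remains to show that the method rarely reaches an exceptional point.

*Counting transcripts.* Fix the random seed of the method. Define the *level* of $w$ as the smallest $i\in[m]$ with $a\in I_i$, or $m+1$ if there is none. If the level is at least $i$, the summands of $h$ with index below $i$ vanish near $a$. The remaining summands are determined by $c_{i-1}$, which encodes $\omega_i,\dots,\omega_m$.

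Let $i_\tau$ be the smallest level among $w_1,\dots,w_\tau$, with $i_0=m+1$. Suppose that $w_1,\dots,w_t$ are not exceptional. By (6), the first $t$ answers, and hence $w_{t+1}$, are determined by the record
$$\big(i_\tau,\ c_{i_\tau-1},\ \mathbf 1\{\|Vw_\tau\|<\rho\}\big)_{\tau\le t}.$$

There are at most $\binom{m+t}t$ non-increasing sequences $(i_\tau)$. Fix one. Given the earlier entries of the record, $w_\tau$ is known. If $i_\tau=i_{\tau-1}$, the second entry is unchanged. Otherwise it is a multiple of $4^{i_\tau}$ within distance $17\cdot4^{i_\tau}$ of $\langle\ell,w_\tau\rangle$, which leaves at most $35$ choices. The last entry has two choices.

Thus, as long as no earlier query is exceptional, $w_{t+1}$ belongs to a set that does not depend on the instance and has size at most
$$70^t\binom{m+t}t\le280^t(4/3)^m.$$
Here we used $\binom{m+t}t(\frac14)^t(\frac34)^m\le1$. A union bound over these sets for $0\le t\le T$ shows that one of $w_1,\dots,w_{T+1}$ is exceptional with probability at most
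$$3(T+1)\,280^T(2/3)^m.$$
This is at most $\delta$ for some $m=O(T+\log(1/\delta))$.

*Shears.* If $I+e_2e_1^\top\in G$, take $\ell=e_1$ and $V_i=I+3Bi\,e_2e_1^\top$ for $i\in[N]$. These matrices lie in $G$ because $B$ is an integer. We have $V_i^{-\top}\ell=\ell$, and the sets $C(V_i)\subseteq\{w:|w[2]+3Bi|\le B\}$ are disjoint.

All singular values lie in $[1/\kappa,\kappa]$, where $\kappa=1+3BN=2^{O(m)}$. Multiplying $\ell$ and every $V_i$ by $\kappa$ places them in $[1,\kappa^2]$ and leaves the argument unchanged. ∎

### B.5 Proof of Theorem 3.3 and Corollary 3.4

A change of inner product changes gradient norms, smoothness and noise levels by bounded factors. A method can also multiply all oracle answers by a constant. Hence affordability does not depend on the inner product.

Sufficiency in both parts of the theorem follows from Theorem 3.5. Since gradients are bounded, taking $\delta$ of order $\varepsilon$ gives a guarantee in expectation. Invariance follows from Proposition 2.3 and the last part of Appendix B.2.

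Noiseless answers satisfy Assumption 3.2, so our lower bounds also apply to the stochastic oracles. By Theorem 3.7, a group that is not block-scaling is affordable for none of the oracles. It remains to treat the derivative oracle when $G$ is block-scaling but not conformal.

Let $G_1$ be the finite-index subgroup that maps every block to itself. Suppose each element of $G_1$ had the same factor on all blocks. Then $\{V/|\det V|^{1/d}:V\in G\}$ would be a finite union of cosets of a group of isometries. It would preserve an inner product, making $G$ conformal. So, after relabeling the blocks, some $U\in G_1$ has $v_1>v_2$.

Put $K=(v_1/v_2)^t$ for a large integer $t$. The elements $V^{(1)}=v_2^{-t}U^t$ and $V^{(2)}=v_1^tU^{-t}$ of $G$ have factors $(K,1)$ and $(1,K)$ on $(E_1,E_2)$. Choose unit vectors $u_1\in E_1$ and $u_2\in E_2$. Use the function $F$ of Appendix B.3 with $m=1$ in the coordinates $\langle u_1,w\rangle,\langle u_2,w\rangle$, and take $V=V^{(b_1)}$.

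Then $F\circ V^{-1}$ is the function $f$ of that appendix, written in two orthonormal coordinates. The same proof shows that the output has error at least $1/36$ with probability at least $\frac12-2T/K$. Since $K$ can be arbitrarily large, $G$ is not affordable. This proves the theorem.

For the corollary, note that the $d!$-th power of any element of a block-scaling group maps each block to itself. That power is diagonalizable over $\mathbb C$, and its eigenvalues on each block have a common modulus. A power of a unipotent matrix other than $I$ is not diagonalizable, which proves the second part.

For the first part, apply the same observation to a positive diagonal matrix with distinct entries. The blocks must then be the coordinate axes, so every element of the group is monomial. Conversely, every group of monomial matrices is block-scaling. ∎

### B.6 Proof of Proposition 3.8

*Part 1.* Put $\theta=\varepsilon/\sqrt d$ and $\alpha=\theta^2/2$, and start at $w=0$. We examine the coordinates in turn. Each examination either certifies $|\partial_jf(Vw)|\le\theta$ or moves $w$, after which all certificates are discarded. We return $w$ once all coordinates are certified.

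Let $g=\partial_jf^V(w)=V_{jj}\,\partial_jf(Vw)$. If $|g|\le\theta$, the coordinate is certified, because $V_{jj}\ge1$. Otherwise consider $\phi(t)=f^V(w-t\alpha e_j/g)$ on $[0,1]$. We have $\phi'(0)=-\alpha$, and $\phi'$ is $\lambda^2$-Lipschitz with
$$\lambda=\frac{\alpha}{|\partial_jf(Vw)|}\le\frac{\theta K}2.$$
Evaluate $\phi'$ at $\lceil K\log(1/\delta')\rceil$ independent uniform points. If some value exceeds $-\alpha/2$, then $\lambda^2>\alpha/2$, which certifies the coordinate. Otherwise move to $w-\alpha e_j/g$.

Let $\mu$ be the measure of $\{t\in[0,1]:\phi'(t)>-\alpha/2\}$. If $\mu>1/K$, we move with probability at most $\delta'$. Suppose $\mu\le1/K$. At the left endpoint of each component of this set, $\phi'=-\alpha/2$. Therefore
$$\phi(1)-\phi(0)\le-\frac\alpha2+\frac{\lambda^2\mu^2}2\le-\frac\alpha4.$$
At most $4/\alpha$ such moves can occur. Limit the method to $Q=d(\lceil4/\alpha\rceil+1)$ examinations and take $\delta'=\delta/Q$. This gives the stated bound.

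*Part 2.* Let $M=O(d^2\log(dK))$ be a positive integer with $2^M>(1+MK^4)^{d^2}$, and put $r=\varepsilon/(4\sqrt M)$. Start at $w=0$ and keep a list $A_1,A_2,\dots$ of observed Hessians of $f^V$, initially empty. Call $s$ *admissible* if $\|s\|\le r$ and $|s^\top A_is|\le r^2$ for all listed $A_i$.

Every $s$ with $\|Vs\|\le r$ is admissible. So if no admissible $s$ has $\langle\nabla f^V(w),s\rangle\le-\varepsilon r$, then $\|\nabla f(Vw)\|\le\varepsilon$ and we return $w$. Otherwise choose such an $s$ and let $\phi(t)=f^V(w+ts)$. If $\phi(1)\le\phi(0)-\varepsilon r/2$, move to $w+s$. This happens at most $2/(\varepsilon r)$ times.

If the test fails, then $\phi(1)-\phi(0)>\phi'(0)+\varepsilon r/2$. The functions $\phi'$ and $\phi''$ are Lipschitz with constants $(Kr)^2$ and $(Kr)^3$. Bisect $[0,1]$ down to length at most $1/(8K^2)$, always keeping a half with the larger average of $\phi'$. This gives $t_1$ with $\phi'(t_1)\ge\phi'(0)+3\varepsilon r/8$. Bisect $[0,t_1]$ in the same way for $\phi''$, down to length at most $1/(8K^3)$. After $O(\log K)$ queries in total, we obtain a Hessian $A$ with
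$$s^\top As\ge\varepsilon r/4=\sqrt M\,r^2.$$
Add $A$ to the list.

Regard matrices as vectors in $\mathbb R^{d^2}$, and let $\Sigma=I+\sum_i\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$. Suppose the list has fewer than $M$ entries before an insertion. Then $X=\operatorname{vec}(ss^\top)/r^2$ satisfies $X^\top\Sigma X\le M$ and $\langle\operatorname{vec}A,X\rangle^2\ge M$. By Cauchy–Schwarz, $\operatorname{vec}(A)^\top\Sigma^{-1}\operatorname{vec}(A)\ge1$. So the insertion at least doubles $\det\Sigma$.

On the other hand, $\|A_i\|_F^2\le dK^4$. After $M$ insertions, the AM–GM inequality would give $\det\Sigma\le(1+MK^4)^{d^2}<2^M$. Hence there are fewer than $M$ insertions, and the total number of queries is $O(\sqrt M/\varepsilon^2+M\log K)$. ∎
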